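# Sharp Limits for Batch First-Order Algorithms in Noisy Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted strong convexity, projected gradient and Frank-Wolfe type algorithms converge quickly on non-convex losses, but only down to a tolerance set by the statistical error. We determine how far this tolerance can be lowered on an instance of the non-convex example of Li, Qu and Xu (2018). A $d\times d$ matrix is regressed on $n=\alpha d$ noisy Gaussian sensing matrices, over a nuclear norm ball whose radius is too large by $\omega$. For large $\alpha$, no algorithm making $o(n)$ full gradient queries gets appreciably closer to the estimator than the true parameter is. In objective value, the tolerance can be lowered from order $\omega^2\alpha^{-1}$ to order $\omega^2\alpha^{-3/2}$. At a threshold whose constant we compute exactly, the number of queries jumps from $O(\log d)$ to $\Theta(n)$. The lower bounds are unconditional and hold for typical data.

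## 1 Introduction

Many high-dimensional estimators minimize an empirical loss over a norm ball. For a low-rank target $\Theta^\star$, the usual choice is

$$\hat\Theta\in\arg\min_{\|\Theta\|_*\le\rho} f(\Theta).\tag{1}$$

When the covariates are observed with noise, correcting the bias makes $f$ non-convex. The loss still satisfies restricted strong convexity (RSC), and first-order methods converge geometrically to a neighbourhood of $\hat\Theta$. Li, Qu and Xu (2018) establish guarantees of this kind for two projection-free methods, CGS (Lan and Zhou, 2016) and STORC (Hazan and Luo, 2016). Their non-convex example is matrix regression with noisy Gaussian sensing matrices.

The size of the neighbourhood could be an artifact of the analysis. RSC is a single inequality, and Gaussian data have much more structure. We show that the neighbourhood is a real obstacle on Gaussian data, for every algorithm that works through full gradients, and we determine its size.

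**Related Work:** Convergence up to a statistical tolerance is due to Agarwal, Negahban and Wainwright (2012). Loh and Wainwright (2012, 2015) extend it to noisy covariates and to all stationary points. These are upper bounds. Lower bounds for projection-free methods, such as those of Lan (2013), Grimmer and Liu (2026) and Garber (2026), use worst-case convex instances and concern the oracle for the constraint.

On random data, Celentano, Montanari and Wu (2020) bound the estimation error of first-order methods after a fixed number of iterations. Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) prove matrix-vector lower bounds for eigenvalue problems and linear systems. We use the conditioning argument of Braverman et al. for Wishart matrices.

Our constants come from spherical spin glasses. Auffinger, Ben Arous and Černý (2013) identify their ground state and threshold energies, and Bates and Sohn (2025) treat the bipartite model that we need. Subag (2021) reaches the threshold by Hessian ascent, which our algorithm imitates. Huang and Sellke (2025) show that algorithms depending in a Lipschitz way on the disorder cannot pass it. Chen and Sen (2017) show that the ground state is chaotic under perturbations of the disorder. We know of no earlier lower bound for computing (1) on data from the noisy Gaussian model.

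**Contributions:** Informally, for large $\alpha=n/d$ and a radius $\rho=\|\Theta^\star\|_*+\omega$, we prove the following.

- With $cn$ gradient queries, every algorithm stays at distance at least $(1-o(1))\|\Theta^\star-\hat\Theta\|_F$ from $\hat\Theta$. The distance guarantee of Li, Qu and Xu therefore has the best possible order.
- Their objective tolerance can be improved by a factor of order $\sqrt{n/d}$, and no further with $cn$ queries. Our upper and lower bounds have the same leading constant.
- The main tool is an RSC inequality with a sharp second-order term. This term is strictly larger on all directions correlated with the algorithm's queries. No stability or span assumption is placed on the algorithm.

## 2 Problem Setup

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{op}$ for the Frobenius, nuclear and operator norms. The orthogonal projection onto a subspace $V$ is $\Pi_V$. We set $\Delta^\star=\hat\Theta-\Theta^\star$.

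**Restricted Strong Convexity.** The loss satisfies RSC with parameters $(\sigma,\tau)$ if

$$f(\Theta+\Delta)-f(\Theta)-\langle\nabla f(\Theta),\Delta\rangle\ge\tfrac\sigma2\|\Delta\|_F^2-\tau\|\Delta\|_*^2 .$$

For a target of rank at most $r$, the tolerance of Li, Qu and Xu is

$$\epsilon_{stat}^2=\tau\,(2\|\Delta^\star\|_*+\phi\|\Delta^\star\|_F)^2/\hat\sigma,\qquad \hat\sigma=\sigma-16\tau\phi^2,\qquad \phi=O(\sqrt r).$$

Their Theorem 1 assumes that $f$ is $L$-smooth and that $\|\hat\Theta\|_*=\rho$. It states that CGS reaches any objective gap $\epsilon\ge\hat\sigma\epsilon_{stat}^2$ with $O(\sqrt{L/\hat\sigma}\log(1/\epsilon))$ full gradients. At the smallest such gap, the squared distance to $\hat\Theta$ is at most $\epsilon_{stat}^2$.

**Batch algorithms.** A query at any matrix $\Theta$, feasible or not, returns $f(\Theta)$ and $\nabla f(\Theta)$. A batch algorithm makes adaptive, possibly randomized queries and outputs a feasible $\Theta_{out}$. All other computation is free, including projections and linear oracle calls. CGS, projected gradient descent and methods based on Hessian-vector products of a quadratic loss are batch algorithms.

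### 2.1 Example: Matrix Regression

Fix an integer $r\ge0$, a matrix $\Theta^\star$ supported on the top-left $r\times r$ block, and $w\in(0,1/5]$. Let $\mathcal P$ be the projection that sets the first $r$ rows and columns to zero. We observe $n$ independent pairs

$$y_i=\langle X_i,\Theta^\star\rangle+\epsilon_i,\qquad Z_i=X_i+W_i,$$

where $X_i\sim N(0,I-w\mathcal P)$, $W_i\sim N(0,w\mathcal P)$ and $\epsilon_i\sim N(0,\nu^2)$ are independent. Thus the entries outside the first $r$ rows and columns carry white noise. The case $r=0$ is the isotropic model without signal.

The map $\mathcal Z\Delta=(\langle Z_i,\Delta\rangle)_{i\le n}$ is a standard Gaussian matrix. The corrected loss satisfies

$$f(\Theta^\star+\Delta)=\frac1{2n}|\mathcal Z\Delta-\epsilon|^2-\frac w2\|\mathcal P\Delta\|_F^2 .\tag{2}$$

**Assumptions.** Throughout,

$$n=\alpha d,\qquad \beta=\alpha^{-1/2},\qquad \rho=\|\Theta^\star\|_*+\omega\ \text{ with }\ \omega>0,\qquad 0\le\nu\le\omega/\alpha,$$

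where $\alpha$ is a fixed integer. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

The condition $w\le1/5$ gives the noise condition in Lemma 1 of Li, Qu and Xu. So RSC holds with $\sigma\asymp1$ and $\tau\asymp1/\alpha$. The next lemma verifies their boundary condition and shows that $\epsilon_{stat}^2\asymp\|\Delta^\star\|_F^2\asymp\omega^2/\alpha$.

**Lemma 1.** *For $\alpha\ge\alpha_0(r,w)$, w.h.p. every minimizer of (1) satisfies*

$$\|\hat\Theta\|_*=\rho,\qquad 2\beta\omega\le\|\Delta^\star\|_F\le4\beta\omega,\qquad \omega\le\|\Delta^\star\|_*\le2\omega .$$

## 3 Theoretical Results

**Definition.** Let $z\in(4,4.5)$ be the positive solution of $(1+z)\log(1+z)=z+z^2/4$. We use two quantities:

- Ground state energy: $E_0=\dfrac{4+z}{2\sqrt{1+z}}\approx1.794$.
- Algorithmic tolerance: $\epsilon_{alg}=\dfrac{4w\,(E_0-\sqrt3)}{(1-w)^2}\,\omega^2\alpha^{-3/2}$.

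We begin with the distance to the estimator.

**Theorem 1.** *Let $\eta\in(0,1)$ and $\alpha\ge\alpha_0(r,w,\eta)$. There is $c>0$ such that for every batch algorithm making at most $cn$ queries, w.h.p. every minimizer $\hat\Theta$ satisfies*

$$\|\Theta_{out}-\hat\Theta\|_F^2\ \ge\ (1-\eta)\,\|\Theta^\star-\hat\Theta\|_F^2 .$$

*This holds even if the algorithm is given $\Theta^\star$.*

**Remarks:** The constant one is optimal, since the algorithm may output $\Theta^\star$. The difficulty lies in computing the estimator; estimating $\Theta^\star$ is easy in this example.

For $\rho\le\|\Theta^\star\|_*$, Corollary 1 of Li, Qu and Xu gives $\epsilon_{stat}^2=O(r/\alpha)\|\Delta^\star\|_F^2$, so the optimization error is negligible for large $\alpha$. In Theorem 1 the ratio $\omega/\|\Theta^\star\|_*$ may be arbitrarily small. When the response noise is small enough, that conclusion therefore fails for every larger radius, whichever batch algorithm with at most $cn$ queries is used.

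The objective tolerance, in contrast, can be improved. Algorithm 1 finds a rank-one matrix with small measurements, then cancels most of those measurements with a matrix of negligible Frobenius norm.

**Parameter Specification.** For a small $\delta>0$, set $p=2\beta/(1-w)$, $k=\alpha^3$, and

$$\mathcal K=\{\Gamma:\|\Gamma\|_*\le1,\ \|\Gamma\|_{op}\le1/k\},\qquad H(u,v)=\frac{n|u|^2|v|^2-|\mathcal Z(uv^T)|^2}{2\sqrt{nd}} .$$

The vectors $u,v$ are supported on the last $d-r$ coordinates. By (2), once $\nabla f(0)$ is known, a product with $\mathcal Z^*\mathcal Z$ costs one query.

> **Algorithm 1**
>
> 1. Minimize $f$ over the top-left $r\times r$ block, using $r^2+1$ queries. Call the result $\tilde\Theta$.
> 2. Start from any unit vectors $u,v$. While $H(u,v)<\sqrt3-\delta$:
>    - use the power method to find an approximate top unit eigenvector $(u',v')$ of $\nabla^2H$ on $u^\perp\times v^\perp$;
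>    - normalize the two pairs $(u,v)\pm\delta(u',v')$ and move to the one with larger $H$.
> 3. Run $O(\alpha^2)$ Frank-Wolfe steps on $\min_{\Gamma\in\mathcal K}|\mathcal Z(p\,uv^T+(1-p)\Gamma)|^2$.
> 4. Output $\tilde\Theta+(\rho-\|\tilde\Theta\|_*)\,(p\,uv^T+(1-p)\Gamma)$.

**Theorem 2.** *Let $\eta\in(0,1)$ and $\alpha\ge\alpha_0(r,w,\eta)$.*

*(a) For small enough $\delta=\delta(\eta)$, w.h.p. Algorithm 1 makes $O(\log d)$ queries and $O(1)$ linear oracle calls, and*

$$f(\Theta_{out})-f(\hat\Theta)\le(1+\eta)\,\epsilon_{alg}.$$

*(b) There is $c>0$ such that for every batch algorithm making at most $cn$ queries, even one given $\Theta^\star$, w.h.p.*

$$f(\Theta_{out})-f(\hat\Theta)\ge(1-\eta)\,\epsilon_{alg}.$$

*The constant $c$ and the constants in $O(\cdot)$ depend on $r,w,\eta,\alpha$.*

**Corollary 1.** *Under the same conditions, the number of queries needed to reach a gap below $(1-\eta)\epsilon_{alg}$, or a squared distance below $(1-\eta)\|\Delta^\star\|_F^2$, is $\Theta(n)$.*

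**Remarks:** Li, Qu and Xu count a full gradient as $n$ gradient evaluations, so in their units the lower bounds are $\Omega(n^2)$. The bounds cover CGS but not STORC. Component gradients can reveal the entire data set, after which only running time is at issue.

## 4 Conclusions

On a Gaussian instance of noisy matrix regression, we have found the precision that batch algorithms can reach with a sublinear number of queries. In distance it equals the statistical error. In objective value it is an explicit multiple of $\omega^2(d/n)^{3/2}$. Both constants are sharp as $d\to\infty$ and then $n/d\to\infty$. The results concern an oversized radius and small response noise. We make no claim about other regimes or about polynomial-time algorithms that read the data directly.

---

# Supplemental Material

## A Proof overview

The letter $C$ denotes absolute constants. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c'd}$ for $d\ge d_0$, where $c'>0$ and $d_0$ depend only on the parameters held fixed. We use Gaussian concentration, the quarter-circle and Marchenko–Pastur laws, and asymptotic freeness in their standard forms (Anderson, Guionnet and Zeitouni, 2010).

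Fix $a>2$. For a standard Gaussian map $\mathcal Z$ with $(\alpha+o(1))d$ rows, define the *margin* of $\Delta\ne0$ by

$$\mathfrak m(\Delta)=\frac{|\mathcal Z\Delta|+a\sqrt d\,\|\Delta\|_*}{\sqrt d\,\|\Delta\|_F}-\sqrt\alpha .$$

The usual Gaussian proof of RSC gives $\mathfrak m\ge0$. Our main technical result refines this bound.

**Theorem 3.** *For each $\eta\in(0,1)$ there is $\gamma(\eta)\in(0,1)$ with the following property. For all $\alpha>0$, $a>2$ and $\delta>0$ there is $c>0$ such that, if an adaptive randomized procedure multiplies $\mathcal Z^*\mathcal Z$ by at most $cd$ matrices with span $V$, then w.h.p., for all $\Delta\neq0$:*

*(i) $\mathfrak m(\Delta)\ge2-E_0-\delta$;*

*(ii) $\mathfrak m(\Delta)\ge2-E_0+\gamma(\eta)$ if $\|\Pi_V\Delta\|_F^2\ge\eta\|\Delta\|_F^2$;*

*(iii) $\mathfrak m(\Delta)\ge2-\sqrt3-\delta$ if $\Delta\in V$.*

For large $\alpha$ and $a$ near $2$, rank-one matrices nearly attain (i) and (iii).

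**Lemma 2.** *Let $\delta>0$ be small and $\alpha\ge\alpha_0(\delta)$. W.h.p.:*

*(a) there are unit vectors $u,v$, supported on the last $d-r$ coordinates, with $|\mathcal Z(uv^T)|\le\sqrt n-(E_0-\delta)\sqrt d$;*

*(b) step 2 of Algorithm 1 stops after $O(\log d)$ queries, with $|\mathcal Z(uv^T)|\le\sqrt n-(\sqrt3-\delta)\sqrt d$.*

To pass from margins to the loss, rotate $\mathbb R^n$ so that the response noise $\epsilon$ lies along the last coordinate. Let $\mathcal Z'$ consist of the other $n-1$ rows of the rotated map. It is standard Gaussian and independent of $\epsilon$ and of the last row. Define

$$\mathcal E(g)=\omega^2\Big(-\frac{2w\beta^2}{1-w}+\frac{4wg\beta^3}{(1-w)^2}\Big).$$

**Lemma 3.** *Let $a=2+\beta^2$, $g\in[0,2]$ and $\alpha\ge\alpha_0(r,w)$. The constants in $O(\omega^2\beta^4)$ depend only on $r,w$.*

*(a) If $\Theta^\star+\Delta$ is feasible, and $\Delta$ is zero or has margin at least $g$ for $\mathcal Z'$, then $f(\Theta^\star+\Delta)\ge\mathcal E(g)-O(\omega^2\beta^4)$.*

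*(b) Let $u,v$ be unit vectors on the last $d-r$ coordinates, chosen without using $\epsilon$, with $|\mathcal Z(uv^T)|\le\sqrt n-(2-g)\sqrt d$. Then w.h.p. steps 1, 3 and 4 of Algorithm 1 give a feasible point of value at most $\mathcal E(g)+O(\omega^2\beta^4)$.*

Together these results force $\Delta^\star$ to have margin close to $2-E_0$. By (ii), it is then nearly orthogonal to every query.

To prove Theorem 3, we arrange the randomness revealed by successive queries into a matrix Brownian motion $B_s$. A small margin requires $\langle B_1,\Delta\rangle-a\|\Delta\|_*$ to be large. If $\Delta$ is correlated with the queries, a matrix correlated with $\Delta$ is known at a small time $s_0$. Adding a suitable multiple of it to the Brownian motion raises the inner product by about $2s_0$. The growing bulk of the spectrum absorbs the perturbation, so our bound on the maximum rises by only about $s_0$. The difference gives $\gamma(\eta)$.

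## B Singular values under a small drift

Let $B_s$ be a $d\times d$ Brownian motion in a filtration $(\mathcal F_s)$, with independent entries of variance $s/d$. For a matrix $A$ with singular values $\lambda_i$, put

$$x_i=(\lambda_i-a)_+,\qquad F(A)=\Big(\sum_ix_i^2\Big)^{1/2},\qquad b(y)=\sqrt{y(y+4)} .$$

The function $F$ is the Frobenius distance to $\{\|\cdot\|_{op}\le a\}$. It is therefore 1-Lipschitz, and

$$\langle A,\Delta\rangle-a\|\Delta\|_*\le F(A)\qquad\text{whenever }\|\Delta\|_F=1.\tag{3}$$

The next lemma reduces all outlying singular values to one differential inequality. For a single extreme eigenvalue, the corresponding dynamics are studied by Donati-Martin and Maïda (2012).

**Lemma 4.** *Fix $s_0\in(0,1)$ and $C_0<\infty$. For $s\in[s_0,1]$ let*

$$M_s=B_s+K+\int_{s_0}^sU_t\,dt,\qquad Y_s=F(M_s/\sqrt s),$$

*where $K$ is $\mathcal F_{s_0}$-measurable, $U$ is progressively measurable, and $\|K\|_F,\|U_s\|_F\le C_0$. Fix $[s',s'']\subset[s_0,1]$ and $\delta>0$. Let $\Psi(s,y)$ be a fixed smooth function with bounded first and second derivatives, nondecreasing in $y$, and zero for $y\le y_0$ with some $y_0>0$. Then w.o.p., uniformly in $K$ and $U$,*

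$$\Psi(s'',Y_{s''})-\Psi(s',Y_{s'})\le\delta+\int_{s'}^{s''}\Big[\partial_s\Psi+\partial_y\Psi\Big(\frac{\|U_s\|_F}{\sqrt s}-\frac{b(Y_s)}{2s}\Big)\Big]ds,\tag{4}$$

*with the derivatives evaluated at $(s,Y_s)$.*

*Proof.* Put $A_s=M_s/\sqrt s$. The gradient of $F^2/2$ is singular value soft thresholding. By Candès, Sing-Long and Trzasko (2013), its divergence is almost everywhere

$$\mathcal D=\#\{i:\lambda_i>a\}+\sum_{i<j}\Big(\frac{x_i-x_j}{\lambda_i-\lambda_j}+\frac{x_i+x_j}{\lambda_i+\lambda_j}\Big)\le d^2 .$$

We claim that for each $\delta'>0$ and each $s$, w.o.p. and uniformly in $s$,

$$\frac{\mathcal D(A_s)}d\le\sum_{i:\lambda_i>a}x_i\Big(\lambda_i-\sqrt{\lambda_i^2-4}\Big)+\delta'.\tag{5}$$

Choose $2<a''<a'<a$. W.o.p. $\|B_s/\sqrt s\|_{op}\le a''$, and the empirical law of the singular values of $B_s/\sqrt s$ is within any fixed bounded-Lipschitz distance of the quarter-circle law. Also $\|A_s-B_s/\sqrt s\|_F=O(1)$. Mirsky's inequality now shows that $A_s$ has the same limiting law, that only $O(1)$ of its singular values exceed $a'$, and that $\sum_ix_i=O(1)$.

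The first term of $\mathcal D$ and the pairs with both values above $a'$ contribute $O(1)$, since each fraction is at most one. Every other nonzero pair has $\lambda_i>a$ and $\lambda_j\le a'$. It contributes $x_i[(\lambda_i-\lambda_j)^{-1}+(\lambda_i+\lambda_j)^{-1}]$. The bracket is a bounded Lipschitz function of $\lambda_j\in[0,a']$, uniformly in $\lambda_i\ge a$. Its quarter-circle average is $\lambda_i-\sqrt{\lambda_i^2-4}$. This proves (5).

The left side of (5) never exceeds $d$. By Fubini's theorem and Markov's inequality, w.o.p. the time integral of the amount by which (5) fails is at most $\delta'$.

We have

$$dA_s=\Big(\frac{U_s}{\sqrt s}-\frac{A_s}{2s}\Big)ds+\frac{dB_s}{\sqrt s}.$$

Where $F>0$, we have $\|\nabla F\|_F=1$ and $\langle\nabla F,A\rangle=\sum_ix_i\lambda_i/F$, and the Laplacian of $F$ is at most $\mathcal D/F$. So under (5) the Itô drift of $Y_s$ is at most

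$$\frac{\|U_s\|_F}{\sqrt s}-\frac1{2sY_s}\sum_{i:\lambda_i>a}x_i\sqrt{\lambda_i^2-4}+\frac{\delta'}{2sY_s}.$$

In this sum $\sqrt{\lambda_i^2-4}\ge b(x_i)$. Since $b(x)/x$ decreases and $x_i\le Y_s$, the sum is at least $Y_sb(Y_s)$.

Apply Itô's formula to $\Psi(s,F(A_s))$. This function has a Lipschitz gradient, and $A_s$ has a density for $s>s_0$ by Girsanov's theorem, so the formula follows by mollification. The term containing $\partial_y^2\Psi$ is $O(1/d)$. The martingale term has quadratic variation $O(1/d)$, so w.o.p. it is at most $\delta'$. Finally $\partial_y\Psi/y$ is bounded, and (4) follows when $\delta'$ is small. ∎

**Corollary 2.** *In Lemma 4, let $h$ be a fixed smooth positive function on $[s',s'']$ such that almost surely*

$$h'(s)\ge\frac{\|U_s\|_F}{\sqrt s}-\frac{b(h(s))}{2s}.$$

*Then w.o.p., $Y_{s'}\le h(s')$ implies $Y_{s''}\le h(s'')+\delta$.*

*Proof.* Take $\Psi=\psi(y-h(s))$, where $\psi$ is smooth with bounded derivatives, zero on $(-\infty,0]$ and increasing on $[0,\infty)$. Since $b$ increases, the integrand in (4) is nonpositive. Use (4) with error $\psi(\delta)$. ∎

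Define $\kappa=z/\sqrt{1+z}\in(1,2)$ and $\Lambda=\int_0^\infty(\kappa-b(y))_+\,dy$. The substitution $y=x+1/x-2$ gives $b(y)=x-1/x$, which equals $\kappa$ at $x_*=\sqrt{1+z}$. With $y_*=x_*+1/x_*-2$, the equation defining $z$ gives

$$\int_0^{y_*}b(y)\,dy=\tfrac12(x_*^2-x_*^{-2})-2\log x_*=\kappa^2/4 .$$

Hence

$$\Lambda/\kappa-\kappa/4=y_*-\kappa/2=E_0-2.\tag{6}$$

**Lemma 5.** *Let $0<s_0<e^{-6}$, and let $D$ be $\mathcal F_{s_0}$-measurable with $\|D\|_F\le1$. Then, uniformly in $D$,*

$$\frac1{\kappa d}\log\mathbb E\big[e^{\kappa d\,F(B_1+2\sqrt{s_0}D)}\,\big|\,\mathcal F_0\big]\le\frac\Lambda\kappa+s_0+Cs_0^{3/2}+o(1).$$

*Proof.* Define

$$\mathcal V(s,M)=\frac1{\kappa d}\log\mathbb E\,e^{\kappa d\,F(M+B_1-B_s)},\qquad \bar{\mathcal V}(M)=\max_{\|D\|_F\le1}\mathcal V(s_0,M+2\sqrt{s_0}D).$$

Both functions are 1-Lipschitz in $M$. Condition on $\mathcal F_{s_0}$ and then apply Gaussian concentration to $B_{s_0}$. This bounds the left side of the lemma by $\mathbb E\bar{\mathcal V}(B_{s_0})+\kappa s_0/2$. Since $\kappa<2$, it remains to show that

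$$\mathbb E\bar{\mathcal V}(B_{s_0})\le\Lambda/\kappa+Cs_0^{3/2}+o(1).$$

We use the control representation of Boué and Dupuis (1998). Let $K=2\sqrt{s_0}D$ for a measurable maximizer $D$, and let $U_s=\kappa\nabla\mathcal V(s,M_s)$, so that $\|U_s\|_F\le2$. The function $e^{\kappa d\mathcal V}$ solves the backward heat equation. Itô's formula therefore gives

$$\kappa\,\mathbb E\bar{\mathcal V}(B_{s_0})=\mathbb E\Big[\kappa Y_1-\frac12\int_{s_0}^1\|U_s\|_F^2\,ds\Big].\tag{7}$$

*The perturbation is absorbed.* Put $s_1=e^6s_0$ and $h(s)=\big(4\sqrt{s_1}+\frac14\log(s_1/s)\big)^2$. On $[s_0,s_1]$ we have $\sqrt h\ge4\sqrt s$ and $b(h)\ge2\sqrt h$, so

$$h'=-\frac{\sqrt h}{2s}\ge\frac2{\sqrt s}-\frac{b(h)}{2s}.$$

W.o.p. $F(B_{s_0}/\sqrt{s_0})=0$, and then $Y_{s_0}\le2\le h(s_0)$. By Corollary 2, w.o.p. $Y_{s_1}\le17s_1$.

*Later growth is paid for by the drift.* Since $\int_0^y\min(b,\kappa)\ge\kappa y-\Lambda$, there is a smooth $\psi$, zero near the origin and with bounded second derivative, such that

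$$0\le\psi'\le\min(b,\kappa),\qquad \psi(y)\ge\kappa y-\Lambda-s_0^2 .$$

Apply (4) to $\psi$ on $[s_1,1]$. The integrand is at most

$$\frac{\psi'\|U_s\|_F}{\sqrt s}-\frac{(\psi')^2}{2s}\le\frac{\|U_s\|_F^2}2 .$$

So w.o.p. the bracket in (7) is at most $\Lambda+\psi(17s_1)+2s_0^2\le\Lambda+Cs_0^{3/2}$. The exceptional event contributes $o(1)$, because $\mathbb EY_1^2=O(d)$. ∎

## C Proof of Theorem 3

In this section $n=(\alpha+o(1))d$ is the number of rows. Condition on the internal randomness of the procedure. Enlarging $V$ only strengthens the claims. We may therefore assume exactly $T=\lfloor cd\rfloor<d$ products, with orthonormal matrices $Q_1,\dots,Q_T$.

**What the products reveal.** We follow Braverman et al. (2020). Rotate $\mathbb R^n$ so that $\mathcal ZQ_1$ is a positive multiple of the first basis vector. Then rotate the last $n-1$ coordinates so that $\mathcal ZQ_2$ is supported on the first two, with positive second coordinate, and continue in this way. These rotations preserve $\mathcal Z^*\mathcal Z$.

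By induction and rotation invariance, row $j$ becomes $R_j=\chi_jQ_j+\tilde G_j$. Given the earlier rows, $\chi_j$ has the chi distribution with $n-j+1$ degrees of freedom, and $\tilde G_j$ and all later rows are independent standard Gaussians on $\{Q_1,\dots,Q_j\}^\perp$. The first $j$ answers, and hence $Q_{j+1}$, are functions of the first $j$ rows. The last $n-T$ rows form $\mathcal Z''\Pi_{V^\perp}$ for an independent standard Gaussian map $\mathcal Z''$.

Let $\Xi$ be an auxiliary $(T+1)\times(T+1)$ lower triangular matrix with independent standard Gaussian entries, independent of everything above. For $j\le T$ put

$$G_j=\tilde G_j+\sum_{i\le j}\Xi_{ji}Q_i .$$

The $G_j$ are standard Gaussian matrices, and all the $G_j$ and $\chi_j$ are independent.

**A net.** For $\|\Delta\|_F=1$, define the unit vector

$$\xi=\xi(\Delta)=\big(\langle Q_1,\Delta\rangle,\dots,\langle Q_T,\Delta\rangle,\|\Pi_{V^\perp}\Delta\|_F\big).$$

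Round each coordinate toward zero to a multiple of $\varepsilon/\sqrt{T+1}$, then normalize. The result $\zeta$ lies in a deterministic set of size at most $(C/\varepsilon)^{T+1}$. It has $\zeta_{T+1}\ge0$, and $\Delta$ belongs to

$$\mathbb S_\zeta=\{\Delta:\|\Delta\|_F=1,\ \ \zeta_j\xi_j\ge(1-\varepsilon)\zeta_j^2\ \text{ for all }j\}.$$

On this set $|\xi-\zeta|\le\sqrt{2\varepsilon}$. Put $t_j=\sum_{i\le j}\zeta_i^2$. In case (ii) we have $t_T\ge\eta/2$ for small $\varepsilon$, and in case (iii) we have $t_T=1$.

Fix $\zeta$ and let $\mathfrak m_\zeta=\min_{\mathbb S_\zeta}\mathfrak m$. We will bound $\mathfrak m_\zeta$ with failure probability $e^{-c'd}$, where $c'$ does not depend on $\zeta$, on the procedure, or on the small constant $c$. Taking $c\log(C/\varepsilon)<c'/2$ then completes the union bound.

**Gaussian comparison.** By Cauchy–Schwarz,

$$|\mathcal Z\Delta|\ge\sum_{j\le T}\zeta_j\langle R_j,\Delta\rangle+\zeta_{T+1}|\mathcal Z''\Pi_{V^\perp}\Delta| .$$

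Add $\zeta^T\Xi\xi$ to both sides. For $j\le T$, the coefficient of $\zeta_j$ becomes $\chi_j\xi_j+\langle G_j,\Delta\rangle$.

For the last term we use Gordon's inequality (1985, 1988) in the following form. Let $A,g,h,G$ be an independent standard Gaussian matrix, scalar, and two vectors of matching sizes. For a compact set $\mathbb S$, a linear map $\Pi$ and a continuous function $\psi$,

$$\min_{x\in\mathbb S}\{|A\Pi x|+g|\Pi x|+\psi(x)\}\ \succeq\ \min_{x\in\mathbb S}\{|h||\Pi x|+\langle G,\Pi x\rangle+\psi(x)\},$$

where $\succeq$ denotes stochastic domination. Apply this with $A=\mathcal Z''$ and $g=\Xi_{T+1,T+1}$, conditionally on all other variables. The coefficient of $\zeta_{T+1}$ is replaced by $\chi_{T+1}\xi_{T+1}+\langle G_{T+1},\Delta\rangle$, where

$$\chi_{T+1}=|h|,\qquad G_{T+1}=\Pi_{V^\perp}G+\sum_{i\le T}\Xi_{T+1,i}Q_i .$$

Here $\chi_{T+1}$ has $n-T$ degrees of freedom, $G_{T+1}$ is standard Gaussian, and the family $(\chi_j,G_j)_{j\le T+1}$ is independent.

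On $\mathbb S_\zeta$ we have $\zeta^T\Xi\xi\le N$, where

$$N=\zeta^T\Xi\zeta+\sqrt{2\varepsilon}\,|\Xi^T\zeta| .$$

The variable $N$ is independent of $\mathfrak m_\zeta$. We obtain

$$\sqrt d\,(\mathfrak m_\zeta+\sqrt\alpha)+N\ \succeq\ (1-\varepsilon)\sum_{j\le T+1}\zeta_j^2\chi_j-\sqrt d\,X,\tag{8}$$

where

$$X=\max_{\Delta\in\mathbb S_\zeta}\{\langle B_1,\Delta\rangle-a\|\Delta\|_*\},\qquad B_1=-d^{-1/2}\sum_{j\le T+1}\zeta_jG_j .$$

**Brownian embedding.** Set $B_{t_j}=-d^{-1/2}\sum_{i\le j}\zeta_iG_i$ and interpolate by independent Brownian bridges. Let $\mathcal F_s$ be generated by the path up to time $s$, all the $\chi_j$, and those $G_j$ with $\zeta_j=0$. Then $B$ is a Brownian motion as in Section B.

For $s\in(t_{j-1},t_j]$ with $j\le T$, define $D_s=t_j^{-1/2}\sum_{i\le j}\zeta_iQ_i$. This matrix is $\mathcal F_{t_{j-1}}$-measurable, and

$$\|D_s\|_F=1,\qquad \langle D_s,\Delta\rangle\ge(1-\varepsilon)\sqrt s\quad\text{for }\Delta\in\mathbb S_\zeta .\tag{9}$$

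**Proof of (iii).** Take $K=0$ and $U_s=D_s/\sqrt{3s}$ on $[s_0,1]$. The constant $h=4/\sqrt3-2$ satisfies $b(h)=2/\sqrt3$, and w.o.p. $Y_{s_0}=0$. Corollary 2 gives $Y_1\le h+\delta/4$ w.o.p. By (3) and (9),

$$X\le Y_1-\frac{(1-\varepsilon)(1-s_0)}{\sqrt3}\le\sqrt3-2+\frac\delta2$$

for small $s_0$ and $\varepsilon$.

For any fixed $\delta'>0$, w.o.p. all $\chi_j\ge\sqrt{n-T}-\delta'\sqrt d$, and

$$N\le3|\Xi^T\zeta|\le3\big(\sqrt{T+1}+\delta'\sqrt d\big).$$

For small $\delta',\varepsilon,c$, relation (8) now gives $\mathfrak m_\zeta\ge2-\sqrt3-\delta$ w.o.p.

**Proof of (ii).** We take exponential moments in (8), as in Stojnic's (2013) lifted form of Gordon's argument. Put $m=\kappa\sqrt d$ and $q=\sum_j\zeta_j^4$. Three estimates are needed.

First, $\zeta^T\Xi\zeta$ is Gaussian with variance $(1+q)/2\le1$. Tilting by $e^{-m\zeta^T\Xi\zeta}$ shifts $\Xi$ by a matrix of Frobenius norm at most $m$. Under the tilt, the mean of $|\Xi^T\zeta|$ is at most $\sqrt{T+1}+m\le3\sqrt d$. Jensen's inequality gives

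$$\log\mathbb Ee^{-mN}\ge m^2(1+q)/4-C\sqrt\varepsilon\,d .$$

Second, let $\chi$ have $\ell\ge2$ degrees of freedom, and let $\bar x$ be its mean under the tilt $e^{-\lambda\chi}$, $\lambda\ge0$. Integration by parts and Jensen's inequality give $\bar x+\lambda\ge(\ell-1)/\bar x$. Hence $\bar x\ge\sqrt{\ell-1}-\lambda/2$, and integration in $\lambda$ yields

$$\log\mathbb Ee^{-\lambda\chi}\le-\lambda\sqrt{\ell-1}+\lambda^2/4 .$$

It follows that

$$\log\mathbb Ee^{-m(1-\varepsilon)\sum_j\zeta_j^2\chi_j}\le-m(1-\varepsilon)\sqrt{n-T-1}+m^2q/4 .$$

Third, for $s_0\le\eta/2$, relations (3) and (9) give

$$X\le F(B_1+2\sqrt{s_0}D_{s_0})-2(1-\varepsilon)s_0 .$$

Lemma 5 bounds the exponential moment of the right side conditionally on the $\chi_j$.

Combine the three estimates with (8), using the independence of $N$ and $\mathfrak m_\zeta$. The terms in $q$ cancel, and

$$\frac1{\kappa d}\log\mathbb Ee^{-\kappa d\,\mathfrak m_\zeta}\le\frac\Lambda\kappa-\frac\kappa4+s_0+Cs_0^{3/2}-2s_0+\mathrm{err},\tag{10}$$

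where

$$\mathrm{err}=\sqrt\alpha-(1-\varepsilon)\sqrt{\alpha-c}+C\sqrt\varepsilon+o(1).$$

Choose $s_0<\min(\eta/2,e^{-6})$ with $Cs_0^{3/2}\le s_0/4$. This choice depends only on $\eta$. For small $\varepsilon,c$ and large $d$ we have $\mathrm{err}\le s_0/4$. By (6), the right side of (10) is then at most $E_0-2-s_0/2$. Markov's inequality gives

$$\mathbb P\big(\mathfrak m_\zeta\le2-E_0+s_0/4\big)\le e^{-\kappa s_0d/4}.$$

So $\gamma(\eta)=s_0/4$ works.

**Proof of (i).** Repeat the last argument with $T=0$, $\zeta=(1)$ and $D=0$. We get (10) without the term $-2s_0$. Take $s_0$ and $\varepsilon$ small in terms of $\delta$, and apply Markov's inequality. ∎

## D Proof of Lemma 2

We work on the last $d-r$ rows and columns. Since $r$ is fixed, we write $d$ for $d-r$. The inequality $x\le(x^2+n)/(2\sqrt n)$ gives, for unit $u,v$,

$$|\mathcal Z(uv^T)|\le\sqrt n-\sqrt d\,H(u,v).\tag{11}$$

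### D.1 Proof of part (a)

On pairs of unit vectors, $H$ is centered with covariance $\langle u,\bar u\rangle^2\langle v,\bar v\rangle^2/(2d)$. Let $\tilde H$ be the centered Gaussian process with this covariance. We use the published bound

$$\liminf_{d\to\infty}\mathbb E\max\tilde H\ge E_0 .$$

Theorem 1.3 of Bates and Sohn (2025), applied to their Example 2.6 with $p=q=2$, bounds the left side below by the ground state energy of the pure spherical 4-spin model. Proposition 3 of Chen and Sen (2017), after rescaling the covariance $s^4/4$ to $s^4$, evaluates that energy as $E_0$.

We transfer the bound to $H$ by Lindeberg replacement, as in Chatterjee (2005). Let $\mathcal N$ be a product of two $\varepsilon$-nets of the sphere, of size at most $(3/\varepsilon)^{2d}$. The process $\tilde H$ is a standard Gaussian 4-tensor evaluated at $(u,u,v,v)$ and divided by $\sqrt{2d}$. Such a tensor has expected injective norm at most $C\sqrt d$. Restricting to $\mathcal N$ therefore loses at most $C\varepsilon$ in expectation.

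For $\ell>0$, the quantity $(\ell d)^{-1}\log\sum_{\mathcal N}e^{\ell dH}$ lies between $\max_{\mathcal N}H$ and $\max_{\mathcal N}H+2\ell^{-1}\log(3/\varepsilon)$. The exponent $\ell dH$ is a sum of $n$ independent centered processes

$$\varphi_i(u,v)=\tfrac\ell2\sqrt{d/n}\,\big(1-(u^TZ_iv)^2\big).$$

Replace them one at a time by Gaussian processes with the same covariance. Let $\langle\cdot\rangle$ be the Gibbs average on $\mathcal N$ defined by the other summands, and expand $\log\langle e^{s\varphi}\rangle$ at $s=0$. The first two derivatives have the same expectations for both versions of $\varphi$. For $s\in[0,1]$, the third derivative is at most $8\langle|\varphi|^3e^{|\varphi|}\rangle\langle e^{|\varphi|}\rangle$ in absolute value. By Cauchy–Schwarz, its expectation is at most $C(\ell\beta)^3$ when $\ell\beta\le1/4$.

Summing over the $n$ replacements gives

$$\mathbb E\max H\ge E_0-C\varepsilon-2\ell^{-1}\log(3/\varepsilon)-C\ell^2\beta-o(1).$$

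Choose $\varepsilon$ small, then $\ell$ large, then $\alpha$ large, so that this exceeds $E_0-\delta/2$. The function $\min_{u,v}|\mathcal Z(uv^T)|$ is 1-Lipschitz in $\mathcal Z$. Part (a) follows from (11) and concentration. ∎

### D.2 Proof of part (b)

The unit matrices of rank at most two have Gaussian width at most $2\sqrt{2d}$. By Gordon (1988), w.h.p.

$$\big||\mathcal Z\Delta|-\sqrt n\big|\le3\sqrt d\qquad\text{whenever }\|\Delta\|_F=1\text{ and }\operatorname{rank}\Delta\le2.\tag{12}$$

On this event $H$ is a quartic form bounded by $C$ on the unit ball. By polarization, its derivatives at pairs of unit vectors are also bounded by absolute constants.

For unit $u,v$ and $(u',v')\in u^\perp\times v^\perp$, the coefficient of $s^2$ in $H(u+su',v+sv')$ is the quadratic form

$$S_{u,v}(u',v')=\frac{n(|u'|^2+|v'|^2)-|\mathcal Z(u'v^T+uv'^T)|^2-2\langle\mathcal Z(uv^T),\mathcal Z(u'v'^T)\rangle}{2\sqrt{nd}} .$$

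We claim that w.h.p. $\lambda_{\max}(S_{u,v})\ge\sqrt3-\delta/4$ for all unit $u,v$.

Fix $u,v$. The matrices $uv^T$, $u'v^T+uv'^T$ and $u'v'^T$ lie in three fixed orthogonal subspaces. Hence $S_{u,v}=S_1+\varrho S_2$, where

$$S_1=\frac{nI-J^TJ}{2\sqrt{nd}},\qquad S_2=-\frac1{2\sqrt d}\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad \varrho=\frac{|\mathcal Z(uv^T)|}{\sqrt n}.$$

Here $J$ and $G$ are independent standard Gaussian matrices of sizes $n\times(2d-2)$ and $(d-1)\times(d-1)$.

The limiting spectral law of $S_2$ is the semicircle of variance $1/4$. That of $S_1$ is a centered, reflected and rescaled Marchenko–Pastur law, which tends to the semicircle of variance $1/2$ as $\alpha\to\infty$. Since $S_1$ is orthogonally invariant, the limiting law of $S_1+S_2$ is their free convolution. As $\alpha\to\infty$ it tends to the semicircle of variance $3/4$, whose upper edge is $\sqrt3$.

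Let $\psi(x)=\min\{1,(x-\sqrt3+\delta/8)_+\}$. For large $\alpha$, the statistic $d^{-1}\operatorname{tr}\psi(S_1+S_2)$ converges in probability to a positive constant. On $\{\|J\|_{op}\le C_1\sqrt d\}$ it is an $O(1/d)$-Lipschitz function of $(J,G)$. Apply concentration to a Lipschitz extension. For every large fixed $C_1$, we get

$$\mathbb P\big(\lambda_{\max}(S_1+S_2)\le\sqrt3-\delta/8\big)\le e^{-c'd^2}+e^{-C_1^2d/4}.$$

Taking $C_1$ large permits a union bound over $\mathcal N$ for any fixed $\varepsilon$.

Under (12), $\|S_1\|_{op}\le C$ and $|\varrho-1|\le C\beta$. Since $S_{u,v}=\varrho(S_1+S_2)+(1-\varrho)S_1$, we obtain $\lambda_{\max}(S_{u,v})\ge\sqrt3-\delta/8-C\beta$ on $\mathcal N$. Both $\nabla^2H$ and the projection onto $u^\perp\times v^\perp$ are $C$-Lipschitz, so leaving the net costs $C\varepsilon$. This proves the claim.

A product with $S_{u,v}$ takes $O(1)$ queries. From a random start, $O(\delta^{-1}\log d)$ power iterations on $S_{u,v}+CI$ w.h.p. find a unit $(u',v')$ with $S_{u,v}(u',v')\ge\sqrt3-\delta/2$. The average of $H$ over the two normalized candidates is

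$$H(u,v)+\delta^2\big(S_{u,v}(u',v')-H(u,v)\big)+O(\delta^4).$$

While $H<\sqrt3-\delta$, each iteration therefore gains at least $\delta^3/4$. Since $|H|\le C$, there are $O(\delta^{-3})$ iterations. Inequality (11) finishes the proof. ∎

## E Proof of Lemma 3

**Part (a).** Put

$$x=|\mathcal Z'\Delta|/\sqrt n,\qquad y=\|\Delta\|_F,\qquad y'=\|\Delta-\mathcal P\Delta\|_F .$$

We have $\|\Theta^\star+\mathcal P\Delta\|_*=\|\Theta^\star\|_*+\|\mathcal P\Delta\|_*$. Feasibility then gives $\|\mathcal P\Delta\|_*\le\omega+\|\Delta-\mathcal P\Delta\|_*$. The matrix $\Delta-\mathcal P\Delta$ has rank at most $2r$, so

$$\|\Delta\|_*\le\omega+\sqrt{8r}\,y'.\tag{13}$$

With $\mu=1+g\beta$, the assumption on the margin yields

$$\mu y\le x+a\beta\sqrt{8r}\,y'+a\beta\omega.\tag{14}$$

Let $\mu'=\mu^2-w-8ra^2\beta^2$, which is positive for large $\alpha$. By Cauchy–Schwarz,

$$\mu^2y^2\le\big(w+8ra^2\beta^2+\mu'\big)\Big(\frac{x^2}w+y'^2+\frac{a^2\beta^2\omega^2}{\mu'}\Big).$$

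The first factor equals $\mu^2$. By (2),

$$f(\Theta^\star+\Delta)\ge\tfrac12(x^2+wy'^2-wy^2)\ge-\frac{wa^2\beta^2\omega^2}{2\mu'}\ge\mathcal E(g)-O(\omega^2\beta^4).$$

**Part (b).** The support function of $\mathcal K$ is the average of the top $k$ singular values. So $\mathcal K$ has Gaussian width $(2-o(1))\sqrt d$. Its Frobenius radius is $k^{-1/2}=\beta^3$.

Gordon's (1985) form of Dvoretzky's theorem states that $\mathbb E\min_{|e|=1}\max_{\Gamma\in\mathcal K}\langle e,\mathcal Z\Gamma\rangle$ is at least the width minus $\sqrt n$ times the radius. By concentration, w.h.p. the convex set $\mathcal Z(\mathcal K)$ contains the centered ball of radius $(2-2\beta^2)\sqrt d$.

Write $\Delta_\Gamma=p\,uv^T+(1-p)\Gamma$. Since $p-2\beta=wp$,

$$\min_{\Gamma\in\mathcal K}\frac{|\mathcal Z\Delta_\Gamma|}{\sqrt n}\le\big(p(1-2\beta+g\beta)-(1-p)(2\beta-2\beta^3)\big)_+\le(w+g\beta)p+2\beta^3 .$$

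By (12) on the full matrix space, $|\mathcal Z\Delta|\le4\sqrt n\|\Delta\|_*$ for every $\Delta$. The convex function $\Gamma\mapsto|\mathcal Z\Delta_\Gamma|^2/n$ therefore has curvature constant at most $C$ on $\mathcal K$. After $O(\beta^{-4})$ Frank-Wolfe steps it is within $\beta^4$ of its minimum (Jaggi, 2013). Each step uses one query and $k$ singular pairs, which $k$ linear oracle calls provide by deflation.

We also have $\|\Delta_\Gamma\|_*\le1$ and $\|\mathcal P\Delta_\Gamma\|_F\ge p-\beta^3$. The vector $\mathcal Z\Delta_\Gamma$ is independent of $\epsilon$, so the response noise adds $\nu^2/2+o(1)=O(\omega^2\beta^4)$ to the loss. Hence

$$f(\Theta^\star+\omega\Delta_\Gamma)\le\tfrac12\omega^2p^2\big((w+g\beta)^2-w\big)+O(\omega^2\beta^4)=\mathcal E(g)+O(\omega^2\beta^4).$$

Finally, step 1 is least squares with $r^2$ unknowns, so $\|\tilde\Theta-\Theta^\star\|_*\to0$ in probability. The output is thus feasible and within nuclear distance $o(1)$ of $\Theta^\star+\omega\Delta_\Gamma$. The bound $|\mathcal Z\Delta|\le4\sqrt n\|\Delta\|_*$ shows that this changes $f$ by $o(1)$. ∎

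## F Proof of Lemma 1, Theorems 1 and 2, and Corollary 1

Give the algorithm $\Theta^\star$, $|\epsilon|$ and the last row of the rotated sensing map. These are independent of $\mathcal Z'$. By (2), a query at $\Theta$ can then be answered from the single product $\mathcal Z'^*\mathcal Z'(\Theta-\Theta^\star)$. Count the output as one more query. Theorem 3 applies to $\mathcal Z'$ with $a=2+\beta^2$, and $\Theta_{out}-\Theta^\star\in V$.

For any fixed $\delta>0$, the errors $O(\omega^2\beta^4)$ in Lemma 3 are less than $\mathcal E(g+\delta)-\mathcal E(g)$ once $\alpha$ is large. Theorem 3(i), Lemma 2(a) and Lemma 3 therefore give, w.h.p.,

$$\mathcal E(2-E_0-2\delta)\le f(\hat\Theta)\le\mathcal E(2-E_0+2\delta).\tag{15}$$

**Proof of Lemma 1.** For large $d$ we have $(d-r)^2>n$, so the range of $\mathcal P$ contains a nonzero element of $\ker\mathcal Z$. The loss is strictly concave in that direction. Hence every minimizer lies on the boundary, and $\|\Delta^\star\|_*\ge\omega$.

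By (2) and (15), for large $\alpha$,

$$-\tfrac w2\|\Delta^\star\|_F^2\le f(\hat\Theta)\le-2w\beta^2\omega^2 .$$

This gives $\|\Delta^\star\|_F\ge2\beta\omega$. By Theorem 3(i), inequality (14) holds for $\Delta^\star$ with $g=0$. Since $f(\hat\Theta)\le0$, we have $x\le\sqrt w\,y$. Thus $(1-\sqrt w-a\beta\sqrt{8r})\,y\le a\beta\omega$, and $y\le4\beta\omega$ because $w\le1/5$. Inequality (13) now gives $\|\Delta^\star\|_*\le2\omega$. ∎

**Proof of Theorem 1.** Take a small $\delta\le\gamma(\eta)/4$. By Theorem 3(ii) and Lemma 3(a), every feasible $\Theta^\star+\Delta$ with $\|\Pi_V\Delta\|_F^2\ge\eta\|\Delta\|_F^2$ has loss at least $\mathcal E(2-E_0+3\delta)$. By (15), no such point is a minimizer. Since $\Theta_{out}-\Theta^\star\in V$,

$$\|\Theta_{out}-\hat\Theta\|_F^2\ge\|\Pi_{V^\perp}\Delta^\star\|_F^2\ge(1-\eta)\|\Delta^\star\|_F^2 .\qquad∎$$

**Proof of Theorem 2.** By Lemma 2(b) and Lemma 3(b), Algorithm 1 reaches loss at most $\mathcal E(2-\sqrt3+2\delta)$ within the stated numbers of calls. By Theorem 3(iii) and Lemma 3(a), every algorithm with at most $cn$ queries has loss at least $\mathcal E(2-\sqrt3-2\delta)$. The function $\mathcal E$ is affine, and

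$$\mathcal E(2-\sqrt3)-\mathcal E(2-E_0)=\epsilon_{alg}.$$

Subtract (15) and take $4\delta\le\eta(E_0-\sqrt3)$. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give the lower bound. For the upper bound, query at zero and at $n$ independent Gaussian matrices, viewed as the columns of $\Omega$. This reveals $A\Omega$ for $A=\mathcal Z^*\mathcal Z$. Almost surely $\mathcal Z\Omega$ is invertible, so

$$A=A\Omega\,(\Omega^TA\Omega)^{-1}\,\Omega^TA .$$

Thus $n+1$ queries determine $f$, and with it the minimizers of (1). ∎
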